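# The price of pointwise adaptation when the noise level is a known functional of the regression function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a regression function of unknown smoothness $\beta\in[\beta_*,\beta^*]\subset(1,2)$ at a point, when the level of the Gaussian noise is a known, Fréchet differentiable functional of that function. Let $\omega$ be a modulus of continuity for the derivative, satisfying Dini's condition and a mild regularity condition. Over weak Hölder classes, the smallest possible price for adaptation at almost every point is of order $\ln(1/\omega(1/n))$, which ranges from $\ln\ln n$ to $\ln n$. Over Hölder balls, with $\omega(t)=t^\alpha$, there is a phase transition. If $2\alpha\beta^*<1$, some functional allows adaptation without loss at every interior point. If $2\alpha\beta^*>1$, every functional imposes the price $\ln n$ at almost every point.

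*MSC:* primary 62G08; secondary 62G05, 62G20

*Keywords:* Adaptive estimation; Heteroscedastic regression; Minimax; Scale functional; Weak Hölder class

## 1 Introduction

When a function of unknown Hölder smoothness $\beta$ is estimated at a point in homoscedastic Gaussian noise, the rate $n^{-\beta/(2\beta+1)}$ deteriorates to $(\ln n/n)^{\beta/(2\beta+1)}$. This was proved by Lepski [9] and by Brown and Low [1], and sharp constants were found in [10] and [12]. Cai and Low [5] showed that the logarithm is reduced or removed if the loss is averaged over a large enough neighbourhood of the point.

We keep the pointwise loss and consider the model

$$y_k=S(x_k)+g(x_k,S)\,\xi_k,\qquad x_k=k/n,\quad k=1,\dots,n,\tag{1}$$

with independent standard Gaussian $\xi_k$. Brua [2], [3] studied it over the weak Hölder classes of Galtchouk and Pergamenshchikov [7], for bounded functionals $g$ that are Fréchet differentiable in the supremum norm. The estimators in these papers treat $g$ as a nuisance. In the treatment of integrated risk in [8], a growth condition on the derivative makes the information in the variance negligible. But the variance depends on the whole of $S$, so it may reveal how smooth $S$ is. If $g$ is known, must Lepski's logarithm still be paid?

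We show that the answer depends on the modulus of continuity $\omega$ of the derivative of $g$. The classes $\mathcal G(\omega)$ and the admissible moduli are defined in section 2.

- Over weak Hölder classes, every $g\in\mathcal G(\omega)$ imposes a price of order at least $\Lambda_n=\ln(1/\omega(1/n))$ at almost every point. One $g\in\mathcal G(\omega)$ achieves this price at every interior point (Theorems 4.1 and 3.1).
- Over Hölder balls, with $\omega(t)=t^\alpha$, adaptation is free for some $g$ if $2\alpha\beta^*<1$. It costs $\ln n$ at almost every point, for all $g$, if $2\alpha\beta^*>1$ (Theorems 3.2 and 4.2).
- For each known $\beta$, the rate $n^{-\beta/(2\beta+1)}$ cannot be improved outside a null set of points (Theorem 4.2). The gain thus concerns adaptation alone.

To our knowledge these results are new. Theorem 4.1 of the first version of [3] asserts a lower bound with price $\ln n$ for a fixed $g$ and all estimators. Our Theorem 3.1 gives a functional satisfying its hypotheses for which that bound fails at every interior point. (The reference measure in the proof given there depends on the parameter through $g$.) Our Theorem 4.1 restores the order of the bound, almost everywhere, for $g\in\mathcal G(t^\alpha)$. If the risk is also maximized over an unknown $g$, constant functionals already force the price $\ln n$.

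The upper bounds use thresholding [6], the idea of deciding by blocks [4], [5], exponential smoothing of a maximum [11], and difference-based variance estimation [13]. The main difficulty is that the weak Hölder condition gives only an approximate symmetry about one point, while $g$ must serve all points at once. We resolve it by a dichotomy. If a block contains few centres of symmetry, the variance can describe them. If it contains many, the signal is almost periodic and no description is needed. The lower bounds use a two-point inequality of the type in [1], around a base function that is chosen by averaging.

Section 2 gives the assumptions and the risks. Upper bounds are proved in section 3 and lower bounds in section 4. Auxiliary lemmas are in Appendix A.

## 2 Statement of the problem

Fix $1<\beta_*<\beta^*<2$ and write $\|\cdot\|$ for the supremum norm and the associated operator norms. Let $\mathcal H(M,K,\beta)$ be the set of $S\in C^1[0,1]$ with $\|S'\|\le M$ and $|S'(x)-S'(x')|\le K|x-x'|^{\beta-1}$. Let $\mathcal H(\beta)$ be the union of these balls. For $z,\delta\in(0,1)$, the weak Hölder class $\mathcal U_{z,\delta}(\beta)$ consists of the $S\in\mathcal H(\beta)$ such that $\|S'\|\le\delta^{-1}$ and

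$$\Big|\int_{-1}^1\big(S(z+tu)-S(z)\big)\,du\Big|\le\delta t^\beta,\qquad 0<t\le\min(z,1-z).\tag{2}$$

By Taylor's formula, functions in $\mathcal H(M,K,\beta)$ satisfy (2) with $K$ in place of $\delta$.

A continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ is *admissible* if, for some constant $A$,

$$\int_0^1\frac{\omega(t)}t\,dt<\infty\qquad\text{and}\qquad\omega(t^3)\ge\omega(t)^A\ \text{ for small }t.\tag{3}$$

Put $\Lambda_n=\ln(1/\omega(1/n))$. Dini's condition and concavity give $\ln\ln n\le\Lambda_n\le\ln n+C$ for large $n$. Typical cases are as follows.

| $\omega(t)$ near $0$ | order of $\Lambda_n$ |
|---|---|
| $t^\alpha$, $0<\alpha\le1$ | $\ln n$ |
| $\exp(-(\ln 1/t)^\gamma)$, $0<\gamma<1$ | $(\ln n)^\gamma$ |
| $(\ln 1/t)^{-2}$ | $\ln\ln n$ |

The class $\mathcal G(\omega)$ consists of the functionals $g$ on $[0,1]\times C^1[0,1]$ that are bounded above and away from zero, have a Fréchet derivative $L_{x,S}$ in $S$ for the norm $\|\cdot\|$, and satisfy, for some $C_g$,

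$$\|L_{x,S}\|\le C_g,\qquad\|L_{x,S_1}-L_{x,S_0}\|\le C_g\,\omega(\|S_1-S_0\|),\tag{4}$$

$$|g(x,S)-g(x',S)|\le C_g(1+\|S'\|)\,|x-x'|.\tag{5}$$

Such functionals satisfy the assumptions of [3]. They do not depend on $n$ or $z$. The example $g^2(x,S)=G(x,S(x))+\int_0^1G_1(S(t))\,dt$ of [2] belongs to $\mathcal G(t)$ when $\inf G>0$, $G_1\ge0$, and both functions are bounded together with their derivatives up to order two.

Estimators may depend on $g$ and $z$. For an estimator $T$ and $\ell>0$ define

$$\mathcal R_n^{\mathcal U}(T,\ell)=\sup_{\beta\in[\beta_*,\beta^*]}\ \sup_{S\in\mathcal U_{z,\delta}(\beta)}\Big(\frac n\ell\Big)^{\beta/(2\beta+1)}\mathbb E_S|T-S(z)|.$$

Define $\mathcal R_n^{\mathcal H}$ in the same way over $\mathcal H(M,K,\beta)$. The *price of adaptation* is of order $\ell_n$ if $\inf_T\mathcal R_n(T,\ell_n)$ stays bounded above and away from zero.

Throughout, $m=\lfloor\log_2n\rfloor$ and $n$ is large. In section 3 the constants $c,C$ and the threshold on $n$ do not depend on $\beta$ or $S$.

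## 3 Upper bound

Let $Q_hS(x)$ be the mean of $S$ over $[x-h,x+h]$. Set

$$h_j=2^{-j},\quad\sigma_j=(2^mh_j)^{-1/2},\quad D_j=Q_{h_{j+1}}-Q_{h_j},\quad j_0=\Big\lfloor\frac m{2\beta^*+1}\Big\rfloor,\quad j_1=\Big\lceil\frac m{2\beta_*+1}\Big\rceil.$$

The *levels* are the integers $j_0\le j<j_1$. They satisfy

$$\sigma_j/h_j\le2^{-m(\beta_*-1)/(2\beta_*+1)},\qquad\sigma_j\ge\tfrac12\,2^{-m\beta^*/(2\beta^*+1)}.\tag{6}$$

Let $Y$ be the step function equal to $y_k$ on $(x_{k-1},x_k]$, and put $f_j=D_jS$ and $\hat f_j=D_jY$. Our functionals will satisfy $1/2\le g^2\le3/2$. Then, if $\|S'\|\le m$, the variable $\hat f_j(x)-f_j(x)$ is Gaussian, with mean at most $2m/n$ in modulus and variance at most $\sigma_j^2$.

Both estimators have the form $\hat S_n=Q_{h_{j_0}}Y(z)+\sum_j\tilde f_j$, where $\tilde f_j$ is either $\hat f_j(z)$ or $0$. Over either family of classes, telescoping and (2) give

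$$\mathbb E_S|\hat S_n-S(z)|\le Cn^{-\beta/(2\beta+1)}+\sum_j\mathbb E_S|\tilde f_j-f_j(z)|.\tag{7}$$

A *message of generation $m$* consists of numbers $\eta,q>0$ and a twice differentiable map $\Psi=(\Psi_1,\dots,\Psi_N)$ of $S$ such that

$$\sum_i\|D^k\Psi_i(S)\|\le C_0\eta^{-k}\quad(k=0,1,2),\qquad\eta N\le q,\qquad\eta\,\omega(\eta)\sqrt{2^mq}\ge m^6.\tag{8}$$

Here $D^k$ is the $k$th Fréchet derivative. By Lemma A.1, a family of messages with a common $C_0$ and $\sum q\le1/2$ can be written into the variance of a single $g\in\mathcal G(\omega)$. Each message of generation $m$ then has an estimator $\hat\Psi$ such that

$$\mathbb P_S\big(\max_i|\hat\Psi_i-\Psi_i(S)|\ge m^{-5}\big)\le e^{-cm^2}\qquad\text{if }\|S'\|\le m.\tag{9}$$

**Theorem 3.1** *Let $\omega$ be admissible. There is $g\in\mathcal G(\omega)$ such that, for every $z\in(0,1)$, some estimators $\hat S_n$ satisfy*

$$\limsup_{n\to\infty}\mathcal R_n^{\mathcal U}(\hat S_n,\Lambda_n)<\infty\qquad\text{for all }\delta\in(0,1).$$

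PROOF: *Step 1: the functional.* Fix $m\ge m_0$, with $m_0$ large, and a level $j$. We drop the index $j$ and put

$$B=\lceil m^{17}\omega(2^{-m})^{-2}\rceil,\quad r=Bh,\quad d=h/m^2,\quad\eta=\sigma/m,\quad\tau=m\sigma,\quad\lambda=12\sqrt{\ln B}.$$

Note that $\ln B\le20\Lambda_n$. A *block* is an interval $I=[kr,(k+1)r]$, with $k$ an integer, whose $5r$-neighbourhood lies in $[0,1]$. Divide it into $Bm^2$ closed cells $I_i$ of length $d$, $i\ge1$, with midpoints $t_i$. For $\zeta\in I$ define

$$\rho_S(\zeta)=\max_{|t|\le4r}|f(\zeta+t)+f(\zeta-t)|.$$

Let $Z=4^{-m}\mathbb Z$ and $\mathcal T=Z\cap[0,4r]$, and set

$$v_\zeta=\Big(\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\cosh\frac{f(\zeta+t)+f(\zeta-t)}\eta\Big)^{-1},\qquad a_i=\frac{\sum_{\zeta\in Z\cap I_i}v_\zeta}{1+\sum_{\zeta\in Z\cap I_i}v_\zeta},$$

$$w_0=\Big(1+\sum_ia_i\Big)^{-1},\qquad w_i=a_iw_0.$$

The message attached to $(m,j,I)$ has $q=r/m^3$. Its coordinates are $w_0$ and the real and imaginary parts of the numbers $w_ie^{\mathrm if(t_i)/\tau}$.

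The first condition in (8) follows from Lemma A.2. The second holds because $\eta N/q\le3m^4\sigma/h\le1$ by (6). The third holds because $\eta\ge2^{-m}$ and $\eta\sqrt{2^mq}=m^{-5/2}\sqrt B$. Finally $\sum q\le\sum_{m\ge m_0}m^{-2}\le1/2$. Let $g$ be given by Lemma A.1.

We record two properties of the weights when $\|S'\|\le m$, so that $f$ is $2m$-Lipschitz. First,

$$z\in I_i\ \text{ and }\ \rho_S(z)\le\eta/2\quad\Longrightarrow\quad a_i\ge1/3.\tag{10}$$

Indeed, the nearest $\zeta\in Z\cap I_i$ has $\rho_S(\zeta)\le\eta$, so $v_\zeta\ge1/\cosh1>1/2$.

Second, call $\zeta\in I$ a *centre* of $S$ if $\rho_S(\zeta)\le5\sigma$. If $\zeta$ is not a centre, then $|f(\zeta+t)+f(\zeta-t)|\ge4\sigma$ for some $t\in\mathcal T$, so $v_\zeta\le2\cdot4^me^{-4m}$. The cells without a centre therefore contribute at most $4\cdot16^me^{-4m}\le1$ to $\sum a_i$. Hence

$$\#\{i:\ I_i\text{ contains a centre}\}\ge1/w_0-2.\tag{11}$$

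*Step 2: the estimator.* Suppose $z$ lies in a block $I$ (if in two, take the left one). Let $I^+$ be the closed $4r$-neighbourhood of $I$. Call $S_0\in C^1[0,1]$ *compatible* with the data if $\|S_0'\|\le m$ and, with $e=\hat f-DS_0$ and $D=D_j$:

- **(C1)** $|e(x)|<\tau$ and $|e(x)-e(x')|<\sigma$ for all $x,x'\in I^+$ with $|x-x'|\le d$;
- **(C2)** there are no $m$ points of $I^+$, at mutual distances at least $4h$, at all of which $|e|\ge\lambda\sigma$;
- **(C3)** $\max_i|\hat\Psi_i-\Psi_i(S_0)|<m^{-5}$.

By Lemma A.3 and (9), the true $S$ is compatible with probability at least $1-1/n$.

*Delete* level $j$ if some compatible $S_0$ has $\rho_{S_0}(z)\le\eta/2$. This event is a union of open subsets of $\mathbb R^n$, so it is measurable. If $z$ lies in no block, the level is not deleted. Put $\tilde f_j=\hat f_j(z)$ if the level is not deleted and $|\hat f_j(z)|>\lambda\sigma_j$. Otherwise put $\tilde f_j=0$.

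*Step 3: a deleted coefficient is small.* We claim that

$$S,S_0\text{ compatible and }\rho_{S_0}(z)\le\eta/2\quad\Longrightarrow\quad|f(z)|\le C\lambda\sigma.\tag{12}$$

Put $f^0=D_jS_0$ and $u=f-f^0$. Since $|f^0(z)|\le\eta/4$, it suffices to bound $u(z)$. Note that $u$ is the difference of the two residuals $e$.

Suppose first that $w_0(S_0)\ge1/(100m^3)$, and let $z\in I_i$. By (10), $w_i(S_0)\ge1/(300m^3)$. Condition (C3) for the two functions gives

$$\Big|\frac{w_i(S)}{w_i(S_0)}\,e^{\mathrm iu(t_i)/\tau}-1\Big|\le900\,m^{-2}.$$

By (C1), $|u(t_i)|/\tau<2<\pi$. Hence $|u(t_i)|\le C\tau m^{-2}\le\sigma$, and (C1) gives $|u(z)|\le3\sigma$.

Suppose now that $w_0(S_0)<1/(100m^3)$. Then $w_0(S)<1/(50m^3)$ by (C3). Apply (11) and keep cells whose indices have the same parity. This shows that each of $S$ and $S_0$ has more than $20m^3$ centres at mutual distances at least $d$.

Fix one such centre $\zeta_1$ of $S$, and let $P$ be the set of numbers $2(\zeta-\zeta_1)$, where $\zeta$ runs over these centres. Reflecting first in $\zeta_1$ and then in $\zeta$ gives

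$$|f(x+p)-f(x)|\le10\sigma\qquad(p\in P,\ |x-z|\le2r).\tag{13}$$

Define $P_0$ in the same way for $S_0$. Both sets lie in $[-2r,2r]$, are $2d$-separated, and have more than $20m^3$ elements.

By (C2), the set $\mathcal B=\{x\in I^+:|u(x)|\ge2\lambda\sigma\}$ is covered by $2m$ intervals of length $8h$. It therefore contains at most $2m(4m^2+1)\le10m^3$ points of any $2d$-separated set. So we can choose $p_0\in P_0$ with $z+p_0\notin\mathcal B$, and then $p\in P$ with $z+p\notin\mathcal B$ and $z+p_0+p\notin\mathcal B$.

Consider the mixed difference

$$u(z)-u(z+p)-u(z+p_0)+u(z+p+p_0).$$

The contribution of $f$ is at most $20\sigma$ in modulus, by (13) for $p$. The contribution of $f^0$ is also at most $20\sigma$, by the same inequality for $p_0$. Hence $|u(z)|\le40\sigma+6\lambda\sigma$, which proves (12).

*Step 4: fine levels are deleted.* Let $S\in\mathcal U_{z,\delta}(\beta)$, and call a level *fine* if $B^4h^\beta\le\sigma$. For such a level $r\le\sigma^{1/4}h^{1/2}\to0$, so $z$ lies in a block.

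The odd function $F(t)=\int_{z-t}^{z+t}(S(x)-S(z))\,dx$ satisfies $|F(t)|\le|t|^{\beta+1}$ by (2), and

$$Q_hS(z+t)+Q_hS(z-t)-2S(z)=\frac{F(t+h)-F(t-h)}{2h}.$$

Using this with $h$ and $h/2$, we get

$$\rho_S(z)\le3(5r)^{\beta+1}/h\le375B^3h^\beta\le375\sigma/B\le\eta/2.$$

Thus a fine level is deleted whenever the true $S$ is compatible.

*Step 5: the risk.* Put $h_\beta=(2^{-m}\ln B)^{1/(2\beta+1)}$. By (2), $|f_j(z)|\le h_j^\beta\le1$. There are three cases.

If $h_j\ge h_\beta$, the definition of $\tilde f_j$ and (12) give

$$\mathbb E_S|\tilde f_j-f_j(z)|\le C\lambda\sigma_j+1/n.$$

If $h_j<h_\beta$ and the level is not fine, then $|f_j(z)|\le\sigma_j\sqrt{\ln B}$, so $|\mathbb E_S\hat f_j(z)|\le\lambda\sigma_j/2$. The Cauchy–Schwarz inequality and the Gaussian tail bound give

$$\mathbb E_S|\tilde f_j-f_j(z)|\le h_j^\beta+C\lambda\sigma_je^{-\lambda^2/16}\le h_j^\beta+C\sigma_jB^{-4}\le Ch_j^\beta.$$

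If $h_j<h_\beta$ and the level is fine, Step 4 and the Cauchy–Schwarz inequality give

$$\mathbb E_S|\tilde f_j-f_j(z)|\le h_j^\beta+Cn^{-1/2}.$$

Summing the geometric series, we bound (7) by $Ch_\beta^\beta+Cmn^{-1/2}\le C(\Lambda_n/n)^{\beta/(2\beta+1)}$. $\square$

**Theorem 3.2** *Let $0<\alpha<1/(2\beta^*)$. There is $g\in\mathcal G(t^\alpha)$ such that, for every $z\in(0,1)$, some estimators $\hat S_n$ satisfy*

$$\limsup_{n\to\infty}\mathcal R_n^{\mathcal H}(\hat S_n,1)<\infty\qquad\text{for all }M,K>0.$$

PROOF: To each $m\ge m_0$ and each level $j$ attach the message with $N=1$, $\eta=\sigma_j/m$, $q=m^{-3}$ and

$$\Psi(S)=\Big(1+e^{-3m}\sum_{\zeta\in4^{-m}\mathbb Z\cap[h_j,1-h_j]}\cosh\frac{f_j(\zeta)}\eta\Big)^{-1}.$$

The hypothesis on $\alpha$ is equivalent to $(1+\alpha)\beta^*/(2\beta^*+1)<1/2$. So (8) follows from (6) and Lemma A.2, and Lemma A.1 provides $g$. Put $\tilde f_j=\hat f_j(z)\,\mathbb I\{\hat\Psi<1/2\}$.

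Let $S\in\mathcal H(M,K,\beta)$, so that $|f_j|\le Kh_j^\beta$ on $[h_j,1-h_j]$. If $Kh_j^\beta\le\sigma_j$, then $\Psi\ge(1+4^me^{-2m})^{-1}\ge3/4$. If $|f_j(z)|\ge5\sigma_j$, the grid point nearest to $z$ gives $\Psi\le(1+e^m/2)^{-1}\le1/4$.

Outside the event in (9), the error $|\tilde f_j-f_j(z)|$ is therefore at most $Kh_j^\beta$ when $Kh_j^\beta\le\sigma_j$. It is at most $|\hat f_j(z)-f_j(z)|+5\sigma_j$ at every level. Hence the sum in (7) is at most

$$C\sum_j\min(\sigma_j,Kh_j^\beta)+Cme^{-cm^2/2}\le Cn^{-\beta/(2\beta+1)}.\qquad\square$$

**Remark 3.3** For any bounded $g$, the price $\ln n$ is achievable over both families of classes. One uses no deletions and takes $\lambda$ to be a large multiple of $\sqrt{\ln n}$ in Step 5; compare [3, Theorem 3.1].

## 4 Lower bound

Let $V$ be a smooth function supported in $[-1,1]$ with $0\le V\le1=V(0)$. Put

$$b=b_m=\min\big\{\omega(2^{-m/3})^{-1},\ 2^{(\beta^*-\beta_*)m/6}\big\}.$$

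By (3), $\sum_m1/b_m<\infty$ and $\ln b_m\ge c_1\Lambda_{2^m}$ for some $c_1>0$ and all large $m$.

Given $\beta\in[\beta_*,\beta^*]$, $a\in(0,1]$ and a sequence with $1\le\ell_m\le Cm$, we now write

$$h=(2^{-m}\ell_m)^{1/(2\beta+1)},\quad\varepsilon=ah^\beta,\quad r=bh,\quad V_z(x)=V\Big(\frac{x-z}h\Big),\quad S_{z,\theta}=\varepsilon\sum_{i\in\mathbb Z}\theta_iV_{z+ir},\tag{14}$$

where $\theta\in[0,1]^{\mathbb Z}$. For large $m$ we have $h\le2^{-m/6}$ and $\varepsilon\le2^{-m/3}$, and the bumps have disjoint supports. Their sum has first derivative at most $Cah^{\beta-1}$ and second derivative at most $Cah^{\beta-2}$ in modulus. So $S_{z,\theta}\in\mathcal H(M,K,\beta)$ as soon as $a$ is small in terms of $M$ and $K$.

For almost every $z$ and all large $n$, Lemma A.4 provides $\theta$ with $\theta_0=0$ such that $S_0=S_{z,\theta}$ and $S_1=S_0+\varepsilon V_z$ satisfy

$$\mathcal K:=\mathrm{KL}(\mathbb P_{S_1},\mathbb P_{S_0})\le\Gamma(z)\,a^2\ell_m+1.\tag{15}$$

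Here $\Gamma(z)<\infty$ depends only on $g$ and $z$. We take $a$ among the numbers $1/k$, so that one null set serves for all choices of $a$. By Lemma A.5, every estimator $T$ satisfies

$$\mathbb E_{S_1}|T-S_1(z)|\ge\frac\varepsilon4\qquad\text{or}\qquad\mathbb E_{S_0}|T-S_0(z)|\ge\frac\varepsilon8e^{-2\mathcal K}.\tag{16}$$

**Theorem 4.1** *Let $\omega$ be admissible, $g\in\mathcal G(\omega)$ and $\delta\in(0,1)$. For almost every $z\in(0,1)$,*

$$\liminf_{n\to\infty}\ \inf_T\mathcal R_n^{\mathcal U}(T,\Lambda_n)>0.$$

PROOF: Take $\beta=\beta_*$ and $\ell_m=\Lambda_{2^m}$, which differs from $\Lambda_n$ by at most $\ln2$. Choose $a$ so small that $S_0,S_1\in\mathcal H(\delta^{-1},\delta,\beta)$, $8a\le\delta$ and $2\Gamma(z)a^2\le c_1/10$. Then $S_1\in\mathcal U_{z,\delta}(\beta)$ and $e^{-2\mathcal K}\ge e^{-2}b^{-1/10}$.

Define $\beta'$ by $h^{\beta'-\beta}=1/b$. The bounds on $b$ and $h$ give $\beta<\beta'\le\beta^*$. We check that $S_0\in\mathcal U_{z,\delta}(\beta')$. The function $S_0$ is smooth and vanishes on $[z-r/2,z+r/2]$, so (2) is trivial for $t\le r/2$. For $t>r/2$, the left side of (2) is at most $2ah^\beta$, whereas

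$$\delta t^{\beta'}\ge\tfrac\delta4\,b^{\beta'-1}h^\beta\ge2ah^\beta.$$

The two normalizing rates satisfy

$$(\Lambda_n/n)^{\beta/(2\beta+1)}\le Ch^\beta,\qquad(\Lambda_n/n)^{\beta'/(2\beta'+1)}\le Ch^\beta b^{-1/(2\beta'+1)}\le Ch^\beta b^{-1/5}.$$

Hence (16) gives $\mathcal R_n^{\mathcal U}(T,\Lambda_n)\ge ca\min(1,b^{1/10})=ca$ for every $T$. $\square$

**Theorem 4.2** *Let $\omega$ be admissible, $g\in\mathcal G(\omega)$ and $M,K>0$.*

*(i) For each $\beta\in[\beta_*,\beta^*]$ and almost every $z$,*

$$\liminf_{n\to\infty}\ \inf_T\sup_{S\in\mathcal H(M,K,\beta)}n^{\beta/(2\beta+1)}\,\mathbb E_S|T-S(z)|>0.$$

*(ii) If $\omega(t)=t^\alpha$ with $1/(2\beta^*)<\alpha\le1$, then for almost every $z$,*

$$\liminf_{n\to\infty}\ \inf_T\mathcal R_n^{\mathcal H}(T,\ln n)>0.$$

PROOF: For (i), take $\ell_m=1$ and $a$ small. Then $\mathcal K$ is bounded, and (16) gives the result.

For (ii), choose $\beta\in[\beta_*,\beta^*)$ with $2\alpha\beta\ge1$, and take $\ell_m=m$. By the last assertion of Lemma A.4 we may take $S_0=0$, which belongs to $\mathcal H(M,K,\beta^*)$. The ratio of the normalizing rates at $\beta$ and $\beta^*$ is at least $n^c$ for some $c>0$. For small $a$, (15) gives $e^{2\mathcal K}\le Cn^{c/2}$. The conclusion follows from (16). $\square$

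**Remark 4.3** The exceptional null sets cannot be removed. The functional given by $g^2(x,S)=2+\cos(2\pi x-S(z_0))$ belongs to $\mathcal G(t)$. Its first Fourier coefficient determines $S(z_0)$ modulo $2\pi$ at the rate $n^{-1/2}$, and a local average determines the multiple of $2\pi$.

**Remark 4.4** Our results concern orders of magnitude, not exact constants. They do not cover the critical case $2\alpha\beta^*=1$ for Hölder balls, or moduli that fail (3). The functionals of section 3 are built to show that the lower bounds cannot be improved, and the estimator of Theorem 3.1 is not intended for computation.

## A Appendix

**Lemma A.1** *Consider a countable family of messages satisfying (8) with the same $C_0$, and with $\sum q\le1/2$. There is $g\in\mathcal G(\omega)$, with $1/2\le g^2\le3/2$, for which every message of generation $m$ has an estimator that is continuous in the data and satisfies (9), for all large $n$.*

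PROOF: Give each message an interval $J=[s,s+q]\subset[0,1/2]$, these intervals having disjoint interiors. Put $\kappa=c_0\eta\,\omega(\eta)$ and $\chi_i(x)=\mathbb I_J(x)\sin(\pi i(x-s)/q)$. Define

$$g^2(x,S)=1+\kappa\sum_{i=1}^N\Psi_i(S)\chi_i(x)\qquad(x\in J),$$

and $g=1$ outside the intervals. For a small constant $c_0$ we have $|g^2-1|\le1/2$.

On each $J$, the function $g^2-1$ vanishes at the endpoints and has Lipschitz constant at most $C\kappa N/q\le C$. This gives (5). The derivative of $g^2$ in $S$ has norm at most $C\omega(\eta)$. Between two functions at distance $t$ it changes by at most

$$C\omega(\eta)\min(1,t/\eta)\le C\omega(t),$$

by concavity. Taking the square root adds a term $C\min(t,1)\le C\omega(t)$. This gives (4).

By orthogonality, $\Psi_i(S)=\frac2{\kappa q}\int(g^2-1)\chi_i$. Define

$$\hat\Psi_i=\frac4{\kappa qn}\sum_{k\le n/2}(\Delta_k^2-1)\chi_i(x_{2k}),\qquad\Delta_k=\frac{y_{2k}-y_{2k-1}}{\sqrt2}.$$

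By (8), $nq\ge cm^{12}$, $\kappa\ge c2^{-m/2}$ and $N\le C2^{m/2}$. We have $\mathbb E_S\Delta_k^2=g^2(x_{2k},S)+O(1/n)$. Also $(g^2-1)\chi_i$ is $C$-Lipschitz and supported in $J$. So the bias of $\hat\Psi_i$ is $O(1/(\kappa n))=O(2^{-m/2})$.

The sum has at most $nq$ nonzero terms. They are independent and uniformly subexponential. A deviation of $\hat\Psi_i$ from its mean by $m^{-5}/2$ requires a deviation of the sum by $\kappa qn/(8m^5)\ge cm\sqrt{nq}$. By Bernstein's inequality this has probability at most $2e^{-cm^2}$. A union bound over $i$ gives (9). $\square$

**Lemma A.2** *The maps $\Psi$ in the proofs of Theorems 3.1 and 3.2 satisfy the first condition in (8) with an absolute constant $C_0$.*

PROOF: Call a positive function $F$ of $S$ *$k$-regular* if $\|DF\|\le kF/\eta$ and $\|D^2F\|\le k^2F/\eta^2$. Positive constants are $k$-regular for every $k$. If $l$ is a linear form of norm at most $4$, then $\cosh(l(S)/\eta)$ is $4$-regular.

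Positive linear combinations preserve $k$, whatever the number of terms. Products add the values of $k$, and taking a reciprocal at most doubles $k$. So the function $\Psi\le1$ of Theorem 3.2 is $8$-regular, and $w_0$ and all the $w_i$ are $72$-regular.

Since $w_0+\sum_iw_i=1$, the bound holds for the vector of weights. The factors $e^{\mathrm if(t_i)/\tau}$ have $k$th derivatives of norm at most $(2/\tau)^k\le(2/\eta)^k$, so the product rule finishes the proof. $\square$

**Lemma A.3** *In the setting of Theorem 3.1, a true function $S$ with $\|S'\|\le m$ satisfies (C1) and (C2) with probability at least $1-2e^{-m}$.*

PROOF: Let $W$ be the step function equal to $g(x_k,S)\xi_k$ on $(x_{k-1},x_k]$. Then $|e-D_jW|\le2m/n\le\sigma/8$. Let $W^*$ be the supremum of $|\int_JW|$ over intervals $J\subset[0,1]$ of length at most $d$. Increments of $D_jW$ over distances at most $d$ are bounded by $3W^*/h$.

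Lévy's maximal inequality on the intervals $[kd,(k+2)d]$ gives

$$\mathbb P(W^*>\sigma h/6)\le\frac Cd\,e^{-cn\sigma^2h^2/d}\le\frac Cd\,e^{-cm^2}.$$

Take a grid of mesh $d$ in $I^+$. It has at most $10Bm^2\le2^m$ points, and at each of them $\mathbb P(|D_jW|>(m-2)\sigma)\le2e^{-(m-2)^2/2}$. Since $1/d\le2^m$, (C1) holds with probability at least $1-e^{-m}$.

If (C1) holds and (C2) fails, there are $m$ grid points, at mutual distances at least $3h$, where $|D_jW|\ge(\lambda-2)\sigma$. The values of $D_jW$ at such points are independent. The probability of this event is thus at most $(10Bm^2\cdot2e^{-\lambda^2/8})^m\le e^{-m}$. $\square$

**Lemma A.4** *Let $\omega$ be admissible and $g\in\mathcal G(\omega)$. There is an almost everywhere finite function $\Gamma$ with the following property. For each choice of $\beta$, $a$ and $(\ell_m)$ in (14), for almost every $z$ and all large $n$, some $\theta$ with $\theta_0=0$ satisfies (15). If $\omega(t)=t^\alpha$ and $2\alpha\beta\ge1$, one may take $\theta=0$.*

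PROOF: Write

$$g(x,S_1)-g(x,S_0)=\varepsilon L_{x,0}(V_z)+R(x).$$

*The linear part.* By the Riesz theorem, $L_{x,0}$ is a signed measure $\mu_x$ of total variation at most $C_g$. The map $x\mapsto|\mu_x|(O)$ is measurable for open $O$, being a countable supremum of limits of continuous functions. So $\nu=\int_0^1|\mu_x|\,dx$ is a finite measure. Its Hardy–Littlewood maximal function $\nu^*$ is finite almost everywhere, and

$$\int_0^1L_{x,0}(V_z)^2\,dx\le C_g\,\nu\big((z-h,z+h)\big)\le2C_g\,h\,\nu^*(z).\tag{17}$$

*The remainder.* Let $\varphi(z)$ be the infimum of $\int R^2$ over all $\theta$ with $\theta_0=0$. It is an infimum of continuous functions of $z$, hence measurable. Fix $s\in[0,r)$ and put

$$F_x(\theta)=g(x,S_{s,\theta})-L_{x,0}(S_{s,\theta}).$$

This depends on finitely many coordinates of $\theta$. The bumps have disjoint supports, so any sum of them with signs has norm at most $1$. By (4),

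$$\sum_i|\partial_iF_x(\theta)|\le C_g\,\varepsilon\,\omega(\varepsilon).\tag{18}$$

Let $R_i(x,\theta)$ be the increment of $F_x$ when $\theta_i$ goes from $0$ to $1$. It is one of the remainders competing in the definition of $\varphi(s+ir)$.

Take the $\theta_i$ independent and uniform on $[0,1]$. Then $\mathbb E|R_i|\le\mathbb E|\partial_iF_x|$ and $|R_i|\le C_g\varepsilon\omega(\varepsilon)$. Therefore (18) gives

$$\sum_{i:\,s+ir\in(0,1)}\varphi(s+ir)\le\int_0^1\sum_i\mathbb E R_i^2\,dx\le C_g^2\varepsilon^2\omega(\varepsilon)^2.$$

Integrate over $s\in[0,r)$ and use $\omega(\varepsilon)\le1/b$. Markov's inequality shows that $\{\varphi\ge\varepsilon^2h\}$ has Lebesgue measure at most $C_g^2/b_m$. These bounds are summable in $m$. By the Borel–Cantelli lemma, for almost every $z$ and all large $m$, some $\theta$ gives $\int R^2\le\varepsilon^2h$.

If $\omega(t)=t^\alpha$ and $2\alpha\beta\ge1$, the choice $\theta=0$ already gives $R^2\le C_g^2\varepsilon^{2+2\alpha}\le C_g^2\varepsilon^2h$.

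*The divergence.* The difference $g(\cdot,S_1)-g(\cdot,S_0)$ is bounded by $C_g\varepsilon$ and is $C$-Lipschitz by (5). The sum of its squares over the design thus differs from $n$ times its squared $L^2$ norm by $O(\varepsilon)$. Since $g$ is bounded above and away from zero,

$$\mathcal K\le C\sum_k\Big[\varepsilon^2V_z(x_k)^2+\big(g(x_k,S_1)-g(x_k,S_0)\big)^2\Big]\le C\big(1+\nu^*(z)\big)n\varepsilon^2h+C\varepsilon,$$

by (17) and the bound on $R$. As $n\varepsilon^2h\le2a^2\ell_m$, we obtain (15) with $\Gamma=2C(1+\nu^*)$. $\square$

**Lemma A.5** *If $S_1(z)-S_0(z)=\varepsilon$ and $\mathcal K=\mathrm{KL}(\mathbb P_{S_1},\mathbb P_{S_0})$, every estimator satisfies (16).*

PROOF: Suppose that $\mathbb E_{S_1}|T-S_1(z)|<\varepsilon/4$. The event $E=\{|T-S_1(z)|\le\varepsilon/2\}$ then has $\mathbb P_{S_1}(E)\ge1/2$. The data processing inequality gives

$$\mathcal K\ge\tfrac12\ln\big(1/\mathbb P_{S_0}(E)\big)-\ln2,$$

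so $\mathbb P_{S_0}(E)\ge e^{-2\mathcal K}/4$. On $E$ we have $|T-S_0(z)|\ge\varepsilon/2$, which gives the second inequality in (16). $\square$
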